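# An exact criterion for local convergence of the Levenberg–Marquardt method with Singular Scaling on nonzero residual problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Levenberg–Marquardt method with Singular Scaling (LMMSS) is known to converge locally on nonzero residual least-squares problems when the gradient provides an error bound and the term $S=\sum_iF_i\nabla^2F_i$ is small. We remove the error bound and replace smallness by an exact condition. Let $F$ be analytic, let the regularization parameter vanish slowly with the gradient, and let the scaling matrix satisfy two null space conditions, which are automatic for the classic method. Then the unit-step iteration is stable at all stationary points near a local minimizer if and only if $S\preceq J^TJ$ at those points, and in that case it converges. Nothing is assumed about the rank of the Jacobian $J$. Under an error bound and a strict form of the criterion, we find the sharp contraction factor. It vanishes exactly when $\operatorname{rank}J=\operatorname{rank}(J^TJ+S)+\operatorname{rank}S$, so convergence can be quadratic although $S$ is large.

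## 1 Introduction

This paper concerns the nonlinear least-squares problem
$$\min_{x\in\mathbb R^n}\ \phi(x):=\tfrac12\|F(x)\|^2,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^m$ is at least of class $C^2$ and has Jacobian $J$. The optimal residual may be large, the minimizers need not be isolated, and the rank of $J$ may vary.

Given $L\in\mathbb R^{p\times n}$, the LMMSS iteration of Boos, Gonçalves and Bazán [6] with unit steps reads
$$(J_k^TJ_k+\lambda_kL^TL)d_k=-J_k^TF_k,\qquad x_{k+1}=x_k+d_k,\tag{2}$$
where $\lambda_k>0$, $F_k=F(x_k)$ and $J_k=J(x_k)$. The classic method has $L=I$. A singular $L^TL$, such as one built from a discrete derivative, is used in inverse problems to favor smooth solutions. We ask when (2) converges locally to the set
$$X^*=\{x\mid \nabla\phi(x)=J(x)^TF(x)=0\}.$$
The difficulty is that (2) ignores the term $S(x)=\sum_iF_i(x)\nabla^2F_i(x)$ in $\nabla^2\phi=J^TJ+S$.

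For a Jacobian of full column rank, it is classical that the Gauss–Newton method is governed by the eigenvalues of $(J^TJ)^{-1}S$; see [7,12], and [8] for rank-deficient problems. For zero residuals, Yamashita and Fukushima [14] replaced full rank by an error bound. Ahookhosh et al. [2] used the Łojasiewicz inequality to treat arbitrary zeros of analytic maps. For nonzero residuals, Bergou et al. [5] and Yudin and Gasnikov [15] obtained linear rates under an error bound and a Polyak–Łojasiewicz inequality, respectively. Their methods enforce descent by an acceptance test or by an upper model.

The closest results are those of Behling, Gonçalves and Santos [3] for $L=I$ and of Filippozzi, Boos, Gonçalves and Bazán [10] for general $L$. Near a point $x^*\in X^*$ they assume the error bound
$$\omega\operatorname{dist}(x,X^*)\le\|\nabla\phi(x)\|,\qquad\omega>0,\tag{3}$$
and one of the following bounds, for $x$ and $z\in X^*$ near $x^*$:
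$$\|J(x)^TF(z)\|\le\sigma\|x-z\|,\tag{4}$$
$$\|J(x)^TF(z)\|\le C\|x-z\|^{1+r},\qquad r\in\,]0,1].\tag{5}$$
Condition (4) implies $\|S(z)\|\le\sigma$. It gives linear convergence when $\sigma$ is small relative to $\omega$, provided $\lambda_k\ge\sigma$ if the rank varies. Condition (5) forces $S(z)=0$ and gives superlinear convergence. The final remarks of [10] ask for weaker conditions.

Our contributions are the following.

- Theorem 1 dispenses with (3), (4), (5) and all rank conditions. For a slowly vanishing parameter, it shows that $S\preceq J^TJ$ on $X^*$ is necessary and sufficient for stable local convergence. The case of equality is included. For a parameter with limit $\lambda_*\ge0$, the criterion is $S\preceq J^TJ+2\lambda_*L^TL$.
- Theorem 2 gives the sharp contraction factor under (3), even if the rank of $J$ changes along $X^*$. It applies whenever one of the four local theorems of [10] does (Proposition 1), and it yields quadratic convergence in cases where $S\neq0$.
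- Examples 3 and 4 show that the parameter must vanish slowly. No rule $\lambda_k=\|\nabla\phi(x_k)\|^s$ works for all analytic problems satisfying the criterion, whereas a single logarithmic rule does.

To our knowledge, Theorem 1 and the variable rank part of Theorem 2 are new for $L=I$ as well.

Section 2 lists the assumptions and Section 3 contains the estimates for one step. The theorems are proved in Section 4. Section 5 gives examples and Section 6 concludes.

## 2 Assumptions

Fix $x^*\in X^*$ and let $\bar x$ denote a point of $X^*$ nearest to $x$. We write
$$g=\nabla\phi,\quad H=\nabla^2\phi,\quad f=\phi-\phi(x^*),\quad\delta=\operatorname{dist}(\cdot,X^*),\quad D=L^TL,$$
and $g_k,f_k,\delta_k$ for the values at $x_k$. The null space, range and pseudoinverse of $A$ are $\mathcal N(A)$, $\mathcal R(A)$ and $A^+$. For $A\succeq0$ we put $\|v\|_A=(v^TAv)^{1/2}$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they are uniform near $x^*$. If $g_k=0$, the sequence is constant from then on.

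We split the parameter as
$$\lambda_k=\lambda_*+\mu_k,\qquad0<\mu_k\le\bar\mu,$$
with fixed $\lambda_*\ge0$ and $\bar\mu$. The main case is $\lambda_*=0$. Put
$$G=J^TJ+\lambda_*D,\qquad W=2G-H=J^TJ+2\lambda_*D-S,$$
and $B(x,\mu)=G(x)+\mu D$. The step from $x$ is then $d=-B(x,\mu)^{-1}g(x)$.

**Assumption 1.** The point $x^*$ is a local minimizer of $\phi$, and $\mathcal N(J(x^*))\cap\mathcal N(L)=\{0\}$.

The second part is the completeness condition of [6,10]. The first part is implicit in the hypotheses of [10], as Proposition 1 will show.

**Assumption 2.** There is $\theta\in\,]0,1]$ such that $f(x)\le C\|g(x)\|^{1+\theta}$ near $x^*$.

By Łojasiewicz's gradient inequality [11], every analytic $F$ satisfies Assumption 2. At a local minimizer, the error bound (3) is equivalent to the special case $\theta=1$ (Lemmas 1 and 2).

**Assumption 3.** $\mathcal N(W(x^*))\cap\mathcal N(L)=\{0\}$.

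This is automatic if $L^TL$ is nonsingular. Example 5 shows that it cannot be omitted.

The criterion we study is
$$W(z)\succeq0\quad\text{for all }z\in X^*\text{ near }x^*.\tag{C}$$
For linear rates we use its strict form: for some $\Theta\in\,]0,2[$,
$$H(z)\preceq\Theta\,G(z)\quad\text{for all }z\in X^*\text{ near }x^*.\tag{SC}$$
Condition (SC) gives $W(z)\succeq(2-\Theta)G(z)$. Under Assumption 1 it therefore implies both (C) and Assumption 3.

Some statements use the following bound, for some $r\in\,]0,1]$:
$$\|g(x)-H(z)(x-z)\|\le C\|x-z\|^{1+r}\quad\text{for }x\text{ and }z\in X^*\text{ near }x^*.\tag{6}$$
It holds whenever $\nabla^2F$ is $r$-Hölder continuous. It also follows from (5), because then $S(z)=0$ and
$$g(x)=J(x)^TF(z)+J(z)^TJ(z)(x-z)+O(\|x-z\|^2).$$

**Definition 1.** A rule $\mu_k=\ell(\|g_k\|)$ is *admissible* if $\ell(t)\to0$ as $t\downarrow0$ and $\ell(t)\ge at^s$ for small $t$, with some $a>0$ and $s\in\,]0,\theta[$. A point $z\in X^*$ is *stable* if, for each $\varepsilon>0$, every sequence (2) started close enough to $z$ is well defined and stays within distance $\varepsilon$ of $z$.

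**Remark 1.** The rule $\ell(t)=1/\log(2+1/t)$ is admissible for every $\theta$, so $\theta$ need not be known.

## 3 Auxiliary Results

The first two lemmas are known in essence [4,11,13]. We include their short proofs.

**Lemma 1.** Suppose (3) holds near $x^*$. Then Assumption 2 holds with $\theta=1$, the rank of $H$ is constant on $X^*$ near $x^*$, and the nonzero eigenvalues of $H_*=H(x^*)$ have modulus at least $\omega$. If $H_*\succeq0$, then $x^*$ is a local minimizer.

*Proof.* Let $P$ be the orthogonal projector onto $\mathcal R(H_*)$. Near $x^*$, the set $\mathcal M=\{x\mid Pg(x)=0\}$ is a $C^1$ manifold containing $X^*$, and its tangent space at $x^*$ is $\mathcal N(H_*)$. With $e=x-\bar x$, we have $g(x)=H_*e+o(\|e\|)$ as $x\to x^*$. For $x\in\mathcal M$ this gives $g(x)=(I-P)g(x)=o(\|e\|)$, so $e=0$ by (3). Hence $X^*=\mathcal M$ near $x^*$.

The same argument at a nearby $z\in X^*$ gives $\dim\mathcal N(H(z))=\dim\mathcal M$. For a unit vector $v\perp\mathcal N(H_*)$ we have $\delta(x^*+tv)=|t|+o(t)$, so $\|H_*v\|\ge\omega$.

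Since $g$ vanishes on $\mathcal M$, the function $\phi$ is locally constant there. Thus $f(x)=\frac12e^TH_*e+o(\|e\|^2)$, and $f\le C\delta^2\le C\|g\|^2$. If $H_*\succeq0$ and $e\ne0$, then (3) gives $e^TH_*e\ge\|H_*e\|^2/\|H_*\|\ge c\|e\|^2$, so $f(x)>0$. ∎

**Lemma 2.** Under Assumptions 1 and 2, every $z\in X^*$ near $x^*$ is a local minimizer with $f(z)=0$. Moreover, near $x^*$,
$$c\|g\|\le\delta\le Cf^{\theta/(1+\theta)}\le C\|g\|^\theta.\tag{7}$$
In particular, if $\theta=1$, then $\delta$, $\|g\|$ and $\sqrt f$ are equivalent up to constant factors.

*Proof.* Only the middle inequality is not immediate. Let $\dot y=-g(y)$ with $y(0)=x\notin X^*$. While $y$ stays near $x^*$, we have $f(y)>0$ and
$$-\frac{d}{dt}f(y)^{\theta/(1+\theta)}=\frac{\theta}{1+\theta}f(y)^{-1/(1+\theta)}\|g(y)\|^2\ge c\|\dot y\|.$$
So the trajectory has length at most $Cf(x)^{\theta/(1+\theta)}$. For $x$ close to $x^*$ it therefore stays near $x^*$ and converges to a stationary point. ∎

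**Lemma 3.** Under Assumption 1, for $x$ near $x^*$ and $0<\mu\le\bar\mu$, the matrix $B=B(x,\mu)$ satisfies
$$B\succeq c\mu I,\qquad\|B^{-1}G(x)\|\le C,\qquad\|B^{-1}J(x)^T\|\le C\mu^{-1/2}.$$
For fixed $x$ there are $Q_0,Q_1\succeq0$ such that $B^{-1}=\mu^{-1}Q_0+Q_1+O(\mu)$ as $\mu\downarrow0$.

*Proof.* We have $E:=G(x)+D\succeq cI$ and $B\succeq\min\{1,\mu\}E$. This gives the first bound. The third follows because $\|B^{-1/2}J(x)^T\|\le1$.

The matrix $\hat G=E^{-1/2}G(x)E^{-1/2}$ has eigenvalues $t\in[0,1]$, and
$$B^{-1}=E^{-1/2}\big(\hat G+\mu(I-\hat G)\big)^{-1}E^{-1/2}.$$
Since $t/(t+\mu(1-t))\le1$, we obtain
$$\|B^{-1}G(x)\|\le\|E^{-1/2}\|\,\|E^{1/2}\|.\tag{8}$$
Finally, $1/(t+\mu(1-t))$ equals $1/\mu$ if $t=0$, and $1/t+O(\mu)$ if $t>0$. ∎

The analysis in [3,10] rests on the estimate $\|d\|\le C\delta$. In the next lemma, which is the key one, the step is only bounded by $C\sqrt\delta$, and $W$ may be singular. We control the cubic Taylor term through the nonnegativity of $f$, a device familiar from the study of nonnegative functions [9].

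**Lemma 4.** Let $F\in C^4$, and let Assumptions 1–3 and (C) hold. There is $K\ge1$ such that, for $x\notin X^*$ near $x^*$ and $K\delta(x)\le\mu\le\bar\mu$,
$$\|d\|^2\le C\delta(x),\qquad f(x)-f(x+d)\ge c\mu\|d\|^2.$$
If (SC) holds, then also $f(x)-f(x+d)\ge c\|g(x)\|^2$.

*Proof.* Write $z=\bar x$, $e=x-z$, $\delta=\|e\|$, $H=H(z)\succeq0$, $B=B(x,\mu)$ and $B_z=B(z,\mu)$. Until $K$ is chosen we use only $\mu\ge\delta$, so the constants do not depend on $K$.

*Size of the step.* Since $\|B-B_z\|\le C\delta\le C\mu$, Lemma 3 gives $cB\preceq B_z\preceq CB$. By (C), $H\preceq2G(z)\preceq CB$. As $g(x)=He+O(\delta^2)$,
$$\|d\|_B^2=-g(x)^Td\le\|e\|_H\|d\|_H+C\delta^2\|d\|\le C(\delta+\delta^2\mu^{-1/2})\|d\|_B\le C\delta\|d\|_B.$$
Therefore
$$\|d\|_H\le C\delta,\qquad\|d\|^2\le C\delta^2/\mu\le C\delta.\tag{9}$$

*The cubic term.* For unit $v$ and $0<t\le t_0$, with $t_0$ independent of $z$, Lemma 2 gives
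$$0\le f(z\pm tv)\le\tfrac12t^2\|v\|_H^2\pm\tfrac16t^3\nabla^3\phi(z)[v]^3+Ct^4.$$
Hence $|\nabla^3\phi(z)[v]^3|\le3\|v\|_H^2/t+Ct$. Take $t$ to be a fixed small multiple of $\|v\|_H$, or let $t\downarrow0$ if $\|v\|_H=0$. This gives $|\nabla^3\phi(z)[v]^3|\le C\|v\|_H$. By homogeneity and (9),
$$|\nabla^3\phi(z)[d]^3|\le C\|d\|_H\|d\|^2\le C\delta\|d\|^2.\tag{10}$$

*Descent.* Taylor's formula at $x$ reads
$$f(x+d)-f(x)=-d^TBd+\tfrac12d^TH(x)d+\tfrac16\nabla^3\phi(x)[d]^3+O(\|d\|^4).$$
Replacing $B$, $H(x)$ and $\nabla^3\phi(x)$ by their values at $z$ costs $O(\delta\|d\|^2)$. By (9) and (10), the last two terms are of the same order. Thus
$$f(x+d)-f(x)\le-\tfrac12d^T\big(W(z)+2\mu D\big)d+C_0\delta\|d\|^2.$$
Assumption 3 and (C) give $W(x^*)+2D\succ0$. By continuity, and because $W(z)\succeq0$,
$$W(z)+2\mu D\succeq\min\{1,\mu\}\,(W(z)+2D)\succeq c_0\mu I.$$
With $K=\max\{1,4C_0/c_0\}$ we obtain
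$$f(x)-f(x+d)\ge\tfrac14d^T\big(W(z)+2\mu D\big)d\ge\tfrac14c_0\mu\|d\|^2.$$
Under (SC) we have $W(z)+2\mu D\succeq(2-\Theta)B_z\succeq cB$. The last claim follows from $d^TBd=g(x)^TB^{-1}g(x)\ge c\|g(x)\|^2$. ∎

Under a rank condition, two derivatives suffice.

**Lemma 5.** Let Assumption 1, (3) and (SC) hold, and let $0<\mu\le\bar\mu$. Suppose that either

(a) $G$ has constant rank on $X^*$ near $x^*$, (6) holds, and $\mu\ge a\|g(x)\|^r$ for a fixed $a>0$; or

(b) $G$ has constant rank near $x^*$.

Then $\|d\|\le C\delta(x)$ and $f(x)-f(x+d)\ge c\|g(x)\|^2$ for $x$ near $x^*$.

*Proof.* In case (a), put $z=\bar x$. The matrices $G(z)^+$ are uniformly bounded, and $0\preceq H(z)\preceq2G(z)$ gives $\mathcal R(H(z))\subset\mathcal R(G(z))$. So $y=G(z)^+H(z)(x-z)$ satisfies $\|y\|\le C\delta$ and $g(x)=G(x)y+O(\delta^{1+r})$. Lemma 3 and (3) give $\|d\|\le C\delta+C\delta^{1+r}/\mu\le C\delta$.

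In case (b), $G(x)^+$ is bounded and $g(x)\in\mathcal R(J(x)^T)\subset\mathcal R(G(x))$. Hence $d=-B^{-1}G(x)G(x)^+g(x)=O(\delta)$.

In both cases $\|d\|\le C\|g(x)\|$. As $x\to x^*$ we have $H(x^*)\preceq\Theta B+o(1)I$, so
$$f(x)-f(x+d)\ge(1-\Theta/2)\,d^TBd-o(\|d\|^2)\ge c\|g(x)\|^2.\qquad∎$$

## 4 Local convergence

We first establish the criterion, and then the rates that hold under an error bound.

### 4.1 Without an error bound

When $\lambda_*=0$, the iteration map need not be Lipschitz at a stationary point, so instability cannot be read from its derivative. We rescale the map and then apply the standard invariant cone argument.

**Lemma 6.** Let $F\in C^3$, let Assumptions 1 and 2 hold, and use an admissible rule. If $z\in X^*$ is near $x^*$ and $W(z)\not\succeq0$, then $z$ is not stable.

*Proof.* Constants in this proof may depend on $z$. Put $H=H(z)\succeq0$. By Lemma 3,
$$A(\mu):=B(z,\mu)^{-1}H=\mu^{-1}Q_0H+Q_1H+O(\mu).$$
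We choose a scalar $\tau=\tau(\mu)$ such that $\tau(I-A(\mu))$ has a limit $T$ as $\mu\downarrow0$. Let $\varrho$ be the spectral radius of $T$.

*Case 1: $Q_0H\ne0$.* Take $\tau=\mu$, so that $T=-Q_0H$. Since $\operatorname{tr}(Q_0H)=\|Q_0^{1/2}H^{1/2}\|_F^2>0$, we have $\varrho>0$.

*Case 2: $Q_0H=0$.* Take $\tau=1$, so that $T=I-Q_1H$. Some $v$ satisfies $v^THv>2v^TG(z)v$. Hence there is $\epsilon>0$ with $v^THv\ge(2+\epsilon)v^TB(z,\mu)v$ for all small $\mu$. Then $A(\mu)$ has a real eigenvalue at least $2+\epsilon$, and in the limit $\varrho>1$.

Let $\Pi$ be the spectral projector of $T$ for the eigenvalues of modulus $\varrho$. On $\mathcal N(H)$ we have $T=0$ in Case 1 and $T=I$ in Case 2. In both cases it follows that $\mathcal N(H)\subset\mathcal N(\Pi)$.

Choose $0<\alpha<\beta<\varrho$, with $\alpha$ larger than the moduli of all other eigenvalues, and with $\beta>1$ in Case 2. There is a norm $|\cdot|$ such that, for all $e$,
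$$|e|=\max\{|\Pi e|,|(I-\Pi)e|\},\qquad|T\Pi e|\ge\beta|\Pi e|,\qquad|T(I-\Pi)e|\le\alpha|(I-\Pi)e|.$$

Consider the cone $\mathcal K=\{e\ne0\mid|e|=|\Pi e|\}$, and let $x=z+e$ with $e\to0$ in $\mathcal K$. Since $|e|=|\Pi e|\le C\|He\|$, we have $\|g(x)\|\ge c\|e\|$. Therefore $\mu=\ell(\|g(x)\|)$ satisfies $\mu\to0$ and $\|e\|/\mu\to0$. Moreover,
$$B(x,\mu)\big(d+A(\mu)e\big)=He-g(x)+\big(G(x)-G(z)\big)A(\mu)e=O(\|e\|^2/\tau).$$
By Lemma 3, $\tau\|d+A(\mu)e\|\le C\|e\|^2/\mu=o(\|e\|)$. So $e_+=e+d$ satisfies $\tau e_+=Te+o(\|e\|)$, which gives
$$\tau|\Pi e_+|\ge(\beta-o(1))|e|,\qquad\tau|(I-\Pi)e_+|\le(\alpha+o(1))|e|.$$
Consequently there are $\varepsilon>0$ and $\beta'>1$ such that $e\in\mathcal K$ and $|e|\le\varepsilon$ imply $e_+\in\mathcal K$ and $|e_+|\ge\beta'|e|$. Every sequence started in $z+\mathcal K$ close to $z$ thus leaves a fixed ball around $z$. ∎

**Theorem 1.** Let $F\in C^4$ and let Assumptions 1–3 hold.

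(a) Suppose (C) holds, and fix $a>0$ and $s\in\,]0,\theta[$. For every $x_0$ near $x^*$ and every choice of $\mu_k\in[a\|g_k\|^s,\bar\mu]$, the sequence (2) is well defined and converges to a local minimizer. Moreover,
$$\sum_{k\ge0}\|d_k\|\le Cf_0^{(\theta-s)/(1+\theta)},\qquad f_k\le Ck^{-(1+\theta)/(1+s-\theta)}.\tag{11}$$

(b) For any admissible rule, all stationary points in some neighborhood of $x^*$ are stable if and only if (C) holds.

*Proof.* (a) By (7) and $s<\theta$, we have $a\|g\|^s\ge K\delta$ near $x^*$. Fix a ball around $x^*$ in which this inequality, Assumption 2 and Lemma 4 apply. Since $\|d\|^2\le C\delta$, we may also assume that $f(x+d)\ge0$ for $x$ in the ball.

If $x_k\notin X^*$ lies in the ball, then Lemma 4 and $\|g_k\|\le C\|d_k\|$ give
$$f_k-f_{k+1}\ge c\|g_k\|^{1+s}\|d_k\|\ge c\|g_k\|^{2+s}.\tag{12}$$
We now use the length argument of Łojasiewicz, as in [1]. Put $\kappa=(\theta-s)/(1+\theta)\in\,]0,1[$. Assumption 2 gives $f_k^{1-\kappa}\le C\|g_k\|^{1+s}$. By concavity and (12),
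$$f_k^\kappa-f_{k+1}^\kappa\ge\kappa f_k^{\kappa-1}(f_k-f_{k+1})\ge c\|d_k\|.$$
Hence $\sum_{j\le k}\|d_j\|\le Cf_0^\kappa$ as long as $x_0,\dots,x_k$ lie in the ball. For $x_0$ close to $x^*$, induction shows that all iterates do. This proves the first bound in (11), so $x_k$ converges. As $\|g_k\|\le C\|d_k\|\to0$, the limit is stationary, and it is a local minimizer by Lemma 2.

Let $q=(2+s)/(1+\theta)>1$. By (12) and Assumption 2, $f_k-f_{k+1}\ge cf_k^q$. If $f_{k+1}>0$, convexity gives
$$f_{k+1}^{1-q}-f_k^{1-q}\ge(q-1)f_k^{-q}(f_k-f_{k+1})\ge c.$$
Summation yields the second bound in (11).

(b) Suppose (C) holds and $z\in X^*$ is near $x^*$. Then $f_0\to0$ as $x_0\to z$, so $z$ is stable by (11). If (C) fails, Lemma 6 provides unstable stationary points in every neighborhood of $x^*$. ∎

**Remark 2.** Let $F$ be analytic, $L=I$ and $\lambda_k=1/\log(2+1/\|g_k\|)$. Then Theorem 1 applies at every local minimizer with no further hypothesis, and (C) reads $S\preceq J^TJ$ on $X^*$ near $x^*$.

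### 4.2 With an error bound

In this subsection we work under Assumption 1, (3) and (SC). For $z\in X^*$ near $x^*$, define
$$M(z)=H(z)^{1/2}G(z)^+H(z)^{1/2},\qquad\rho(z)=\big\|(I-M(z))|_{\mathcal R(H(z))}\big\|.$$
Since $\mathcal R(H(z))\subset\mathcal R(G(z))$, the eigenvalues of $M(z)$ on $\mathcal R(H(z))$ are the nonzero eigenvalues $\nu$ of $G(z)^+H(z)$. They lie in $]0,\Theta]$. Thus $\rho(z)=\max|1-\nu|<1$.

**Lemma 7.** Fix such a point $z$, and evaluate $G,H,M$ at $z$.

(a) $\rho(z)=0$ if and only if $\operatorname{rank}G=\operatorname{rank}H+\operatorname{rank}(H-G)$. For $\lambda_*=0$, this reads
$$\operatorname{rank}J(z)=\operatorname{rank}\nabla^2\phi(z)+\operatorname{rank}S(z).\tag{13}$$

(b) If $x=z+e\to z$ and $d=O(\|e\|)$, then
$$H^{1/2}(e+d)=(I-M)H^{1/2}e+O\big(\mu\|e\|+\|e\|^2+\|g(x)-He\|\big),$$
with a constant that may depend on $z$.

*Proof.* (a) Both $G$ and $H$ vanish on $\mathcal N(G)$. On $\mathcal R(G)$, a congruence brings them to $I$ and $\operatorname{diag}(\nu_i)$. The rank identity holds exactly when every $\nu_i$ is $0$ or $1$.

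(b) By (2), $Gd=-g(x)-\mu Dd-(G(x)-G)d$. Multiply by $H^{1/2}G^+$ and use $H^{1/2}G^+G=H^{1/2}$. ∎

**Theorem 2.** Let Assumption 1, (3) and (SC) hold, let $0<\mu_k\le\bar\mu$, and suppose one of the following:

(i) $F\in C^4$ and $\mu_k\ge K_1\|g_k\|$, where $K_1$ is a sufficiently large constant;

(ii) $G$ has constant rank on $X^*$ near $x^*$, (6) holds, and $\mu_k\ge a\|g_k\|^r$ for some $a>0$;

(iii) $G$ has constant rank near $x^*$, which is automatic if $\lambda_*>0$.

Then, for $x_0$ near $x^*$, the values $f_k$ tend to zero Q-linearly, and $x_k$ converges to some $z\in X^*$ with $\|x_k-z\|=O(\delta_k)$. If $\mu_k\to0$ and the iteration does not terminate, then
$$\limsup_{k\to\infty}\sqrt{f_{k+1}/f_k}\le\rho(z).\tag{14}$$
If in addition $\rho(z)=0$, then $x_k\to z$ Q-superlinearly, and under (6)
$$\|x_{k+1}-z\|=O\big(\mu_k\|x_k-z\|+\|x_k-z\|^{1+r}\big).\tag{15}$$

*Proof.* *Step 1: convergence.* By Lemmas 1 and 2, the quantities $\delta$, $\|g\|$ and $\sqrt f$ are equivalent. In case (i), take $K_1$ so large that $K_1\|g\|\ge K\delta$. Lemmas 4 and 5 give $\eta\in\,]0,1[$ such that, for $x_k$ near $x^*$,
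$$0\le f_{k+1}\le\eta^4f_k,\qquad\|d_k\|\le C\delta_k^{1/2}\le Cf_k^{1/4}.$$
These constants do not change if $K_1$ is increased. By induction, the path has length at most $Cf_0^{1/4}$, stays near $x^*$, and converges to some $z\in X^*$. With $e_k=x_k-z$,
$$\delta_{k+j}\le C\eta^{2j}\delta_k,\qquad\|e_k\|\le C\delta_k^{1/2}.\tag{16}$$
From now on we assume that the iteration does not terminate, and we evaluate $J,G,H,M$ at $z$.

*Step 2: $\|e_k\|=O(\delta_k)$.* In cases (ii) and (iii), sum the bounds $\|d_j\|\le C\delta_j$ of Lemma 5 over $j\ge k$.

In case (i), we write $C_z$ for constants that may depend on $z$. Put $u=x_k-\bar x_k$ and $y=G^+Hu$. Then $Gy=Hu$ and $\|y\|\le C_z\delta_k$. Also
$$\|y\|_G^2=y^THu\le\sqrt2\,\|y\|_G\|u\|_H,$$
so $\|Jy\|\le\|y\|_G\le C\delta_k$, with $C$ independent of $z$.

The segment from $\bar x_k$ to $x_k$ lies within $2\|e_k\|$ of $z$, so $g_k=Hu+O(\|e_k\|\delta_k)$. We rewrite this as
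$$g_k=G(x_k)y-J_k^T(J_k-J)y-(J_k-J)^TJy+O(\|e_k\|\delta_k).$$
Lemma 3 now gives
$$\|d_k\|\le C\|y\|+C\mu_k^{-1/2}\|e_k\|\,\|y\|+C\mu_k^{-1}\delta_k\|e_k\|.$$
By (16), $\mu_k^{-1/2}\|e_k\|\le C$. Hence
$$\|d_k\|\le C_z\delta_k+(C_1/K_1)\|e_k\|,$$
where $C_1$ depends on neither $z$ nor $K_1$. Choose $K_1>C_1$ so large that $\beta=(1-C_1/K_1)^{-1}$ satisfies $\beta\eta<1$. From $\|e_k\|\le\|e_{k+1}\|+\|d_k\|$ we get $\|e_k\|\le\beta(\|e_{k+1}\|+C_z\delta_k)$. Iterating $j$ times and using (16),
$$\|e_k\|\le C(\beta\eta)^j\delta_k^{1/2}+C_z\delta_k\sum_{i\ge0}(\beta\eta^2)^i.$$
Letting $j\to\infty$ proves the claim.

*Step 3: rates.* By Step 2, $f_k$ is bounded below by a positive multiple of $\|e_k\|^2$. Also $f_k=\frac12\|e_k\|_H^2+o(\|e_k\|^2)$. So $\|e_k\|_H$ is equivalent to $\|e_k\|$, and $2f_k/\|e_k\|_H^2\to1$.

By Step 2 and (16), $d_k=e_{k+1}-e_k=O(\|e_k\|)$. Lemma 7(b) therefore yields
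$$\|e_{k+1}\|_H\le\rho(z)\|e_k\|_H+O\big(\mu_k\|e_k\|+\|e_k\|^2+\|g_k-He_k\|\big).$$
The term $\|g_k-He_k\|$ is $o(\|e_k\|)$, and it is $O(\|e_k\|^{1+r})$ under (6). All remaining claims follow. ∎

**Remark 3.** Case (i) requires no rank condition, and (6) holds there with $r=1$. It covers $\mu_k=\|g_k\|^s$ for every $s\in\,]0,1[$, with order $1+s$ when $\rho(z)=0$. For $\mu_k=K_1\|g_k\|$ the convergence is then quadratic. If $\lambda_*=0$, the function $\rho$ does not depend on $L$.

**Remark 4.** No smaller contraction factor is valid near $z$. Let $H(z)^{1/2}v$ be an eigenvector of $M(z)$ attaining $\rho(z)$. Let $x=z+tv$ with $t\to0$, and let $\mu\to0$ subject to the conditions of Theorem 2. Then $d=O(t)$. In cases (ii) and (iii) this is Lemma 5. In case (i) it follows from Lemma 3, since $\mu\ge c|t|$ and $g(x)=tG(x)G(z)^+H(z)v+O(t^2)$. Lemma 7(b) now gives $f(x+d)/f(x)\to\rho(z)^2$. In particular, the rank identity of Lemma 7(a) is necessary for an estimate $\delta(x+d)=o(\delta(x))$ at $z$.

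We close this section by checking that Theorem 2 covers the local theory of [10]. Linear convergence is measured here by $\sqrt f$, which is equivalent to the distance $\delta$ used there.

**Proposition 1.** Suppose $x^*$ is not an interior point of $X^*$. Then the hypotheses of each of Theorems 2–5 of [10] imply those of Theorem 2 above. For Theorems 3 and 4 of [10], moreover, $\rho\equiv0$.

*Proof.* All four theorems assume (3) and $J^TJ+D\succeq\gamma I$ near $x^*$ outside $X^*$. The latter extends to $x^*$ by continuity. By Lemma 1, it remains to verify $H(x^*)\succeq0$, (SC), and one of (i)–(iii).

*Theorems 3 and 4 of [10].* These assume (5). Take $\lambda_*=0$. Then $H=G\succeq0$ on $X^*$, so (SC) holds and $\rho\equiv0$. The first theorem has $J$ of constant rank, which is case (iii). The second has $\lambda_k=\|g_k\|^r$, which is case (ii) by Lemma 1.

*Theorem 2 of [10].* Here $J$ has constant rank, and (4) holds with $\sigma<\omega/(2+c_1)$. The constant $c_1$ of [10] is at least $\omega/\lambda^+$, where $\lambda^+$ is the least positive eigenvalue of $J(x^*)^TJ(x^*)$. Thus $\|S(z)\|\le\sigma<\lambda^+$.

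Since $g(x)\in\mathcal R(J(x)^T)$ and this subspace varies continuously, $\mathcal R(H(z))\subset\mathcal R(J(z)^T)$. So $S(z)$ vanishes on $\mathcal N(J(z))$. It follows that $-tJ^TJ\preceq S\preceq tJ^TJ$ on $X^*$ near $x^*$, for some $t<1$. This gives $H(x^*)\succeq0$, (SC) and case (iii), with $\lambda_*=0$.

*Theorem 5 of [10].* Here (4) holds, and $\lambda_k\ge\sigma+c\delta_k$ is bounded. If $\sigma=0$, then (5) holds with $r=1$, and we are in case (ii). Otherwise take $\lambda_*=\sigma$ and evaluate all matrices at $x^*$. The constants of [10] satisfy
$$\sigma(1+\|L\|^2)c_1<\omega,\qquad c_1\ge\sqrt{(\|J\|^2+\|L\|^2)/\gamma}+\max\{1,\sigma\}/\gamma.$$
The argument for (8) bounds $\|G^{-1}J^TJ\|$ by the first summand. The second bounds $\|G^{-1}S\|$, because $G\succeq\gamma\min\{1,\sigma\}I$. So $\|G^{-1}H\|\le c_1$.

If $\nu\ne0$ is an eigenvalue of $HG^{-1}$, there is a unit vector $e\in\mathcal R(H)$ with
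$$(\nu-1)He=(H-G)G^{-1}He=(S-\sigma D)G^{-1}He.$$
By Lemma 1, $|\nu-1|\,\omega\le\sigma(1+\|L\|^2)c_1<\omega$. Hence $0\preceq H\prec2G$ at $x^*$. Then (SC) follows by continuity, and case (iii) applies. ∎

## 5 Illustrative examples

The first two examples apply the criterion. The other three test the hypotheses of Theorem 1. We take $\lambda_*=0$ except in Example 1, and a subscript $+$ refers to the next iterate.

**Example 1.** (The exact threshold for the parameter) Let $b\ne0$, $L=[1\ \ 0]$ and
$$F(x)=(b\cos x_1-x_2\sin x_1,\ b\sin x_1+x_2\cos x_1).$$
The case $b=1/9$ is Example 3 of [10]. On $X^*=\{x_2=0\}$,
$$H=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad G=\begin{bmatrix}b^2+\lambda_*&b\\b&1\end{bmatrix},\qquad\det W=2(\lambda_*-b^2).$$
Assumptions 1–3 hold with $\theta=1$. For an admissible rule, the minimizers are therefore stable if and only if $\lambda_*\ge b^2$. For $\lambda_*>b^2$ we have $\rho=b^2/\lambda_*$.

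When $b=1/9$, the threshold is $1/81\approx0.0123$, while [10] requires $\lambda_k\ge\sigma\approx0.118$. For $\lambda_*=0.118$ we get $\rho\approx0.1046$, which is the ratio of the last two entries in Table 3 of [10].

**Example 2.** (Low-rank approximation) Let $F(U,V)=UV^T-Y$ with the Frobenius norm, where $U$ and $V$ have $q$ columns, and let $L=I$. We claim that (C) holds at every global minimizer, for every $Y$ and $q$. By Lemma 2, it suffices to check $S\preceq J^TJ$ at global minimizers. If $\operatorname{rank}Y\le q$, then $S=0$ there.

Otherwise, by the Eckart–Young theorem, $X=UV^T$ has rank $q$, and $R=X-Y$ satisfies $U^TR=0$, $RV=0$ and $\|R\|\,\|X^+\|\le1$. For a direction $(\dot U,\dot V)$ put
$$Z=\dot UV^T+U\dot V^T,\qquad Z_1=(I-UU^+)Z,\qquad Z_2=Z(I-VV^+).$$
The quadratic form of $J^TJ$ is $\|Z\|_F^2\ge\|Z_1\|_F^2+\|Z_2\|_F^2$. That of $S$ is
$$2\langle R,\dot U\dot V^T\rangle=2\langle R,Z_1X^+Z_2\rangle\le2\|Z_1\|_F\|Z_2\|_F\le\|Z\|_F^2.$$
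So the rule of Remark 2 converges locally at every global minimizer. This includes arbitrarily large residuals, repeated singular values and $q>\operatorname{rank}Y$.

**Example 3.** (Changing rank, and failure for $s\ge1$) Put $u=x_1$, $w=x_2+36x_1^2$ and $\psi=u^2/2+w$. Let
$$F=(\cos\psi,\ \sin\psi,\ w),\qquad L=[1\ \ 0].$$
Then $\phi=(1+w^2)/2$. Assumption 1 and (3) hold at the origin. On $X^*=\{w=0\}$ we have $H=\nabla w\nabla w^T$ and $S=-\nabla\psi\nabla\psi^T$, so (SC) holds with $\Theta=1$. The rank of $J$ is $2$ for $u\ne0$ and $1$ for $u=0$.

Identity (13) holds on $X^*\setminus\{0\}$. With $\lambda_k=K_1\|g_k\|$, the iterates thus converge locally, and they do so quadratically unless their limit is the origin. Yet $\|S\|\ge1\ge\omega$ on $X^*$, so no local theorem of [10] applies.

Now let $\lambda=\|g\|^s$ with $s\ge1$. With $h=\nabla w^Td$, the step $d=(d_1,d_2)$ minimizes $wh+\frac12(ud_1+h)^2+\frac12h^2+\frac12\lambda d_1^2$. Solving gives
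$$u_+=(1+t)u,\qquad w_+=\lambda t+36t^2u^2,\qquad t=\frac{w}{u^2+2\lambda}.$$
Suppose $u>0$ and $w\ge u^2$. Near the origin $\lambda\le2w$, so $t\ge1/5$. Then $u_+\ge6u/5$ and $w_+\ge36t^2u^2\ge u_+^2$. By induction, the origin is unstable. Hence the range $s<\theta$ is sharp for $\theta=1$, and $K_1$ cannot be replaced by $1$.

**Example 4.** (No error bound, and no universal exponent) Let $N\ge3$ be odd. Put $v=x_1+x_2^2$, $w=x_2$ and $f=v^{N+1}/(N+1)+(1+v)w^2$. Near the origin, let
$$F=\big(\cos v,\ \sin v,\ \cos w,\ \sin w,\ \sqrt{1+2f}\big),\qquad L=[0\ \ 1].$$
Then $\phi=3/2+f$. The origin is a minimizer and an isolated stationary point. Here (3) fails, $\theta=1/N$, $J(0)^TJ(0)=I$ and $W(0)=\operatorname{diag}(2,0)$. Assumptions 1–3 and (C) hold, so every admissible rule converges locally.

We show that the origin is unstable for $\lambda=\|g\|^s$ with $s>2/N$. We have
$$B=\nabla v\nabla v^T+(1+\lambda)\nabla w\nabla w^T+gg^T/(1+2f).$$
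The Sherman–Morrison formula gives, with some $\tau=1-O(\|g\|^2)\le1$,
$$w_+=w\Big(1-\frac{2\tau(1+v)}{1+\lambda}\Big),\qquad v_+=v-\tau(v^N+w^2)+(w_+-w)^2.$$
Consider the region $v>0$, $w^2\ge v^N$ near the origin. There $w_+=-(1+o(1))w$, and hence $v+w^2\le v_+\le v+5w^2$. We distinguish two cases.

- If $w^2\ge2^{N+2}v^N$, then $v_+^N\le2^Nv^N+(10w^2)^N\le w^2/2\le w_+^2$.
- Otherwise $\|g\|=O(v^{N/2})$, so $\lambda$ and $1-\tau$ are $o(v)$. Then $w_+^2=w^2(1+4v+o(v))$ and $v_+^N=v^N(1+o(v))$. Again $w_+^2\ge v_+^N$.

So an orbit started in the region remains in it while it is near the origin, and $v$ grows by at least $v_0^N$ at each step. It therefore leaves a fixed ball. As $N$ is arbitrary, every exponent $s>0$ fails on some analytic problem satisfying (C).

**Example 5.** (Assumption 3 is needed) Let $F=(x_1,\ 1+x_1^2/2+bx_1^4,\ x_2)$ and $L=[0\ \ 1]$. At the origin $W=\operatorname{diag}(0,1)$, so (C) holds and Assumption 3 fails. The second coordinate is multiplied by $\lambda/(1+\lambda)$ at each step, while
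$$(x_1)_+=-x_1\big(1+(4b-\tfrac32)x_1^2+O(x_1^4)\big).$$
The origin is stable for $b=0$ and unstable for $b=1$, although the two residuals agree up to third order.

## 6 Final remarks

Under Assumptions 1–3 and an admissible rule, stable local convergence of LMMSS is decided by the inequality $S\preceq J^TJ+2\lambda_*L^TL$ on the stationary set. Neither an error bound nor a rank condition is needed. With an error bound and the strict inequality (SC), the sharp contraction factor is $\rho(z)$. For a vanishing parameter, identity (13) replaces the requirement $S=0$ for superlinear convergence.

Three limitations remain. Theorem 1 and Theorem 2(i) use four derivatives, although the cases covering [10] use only two. The constant $K_1$ depends on the problem, so without knowing it we obtain every order below two when the rank changes along $X^*$. Finally, for $\theta<1$ we have proved convergence for $s<\theta$ and exhibited failure for $s>2\theta$. We do not know where the threshold lies between these values.
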